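# Random Limits in Bayesian Estimation and Comparison of Misspecified Moment Condition Models with Power Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian analysis of moment condition models often relies on the exponentially tilted empirical likelihood (ETEL). Under exponential moment conditions, its posterior concentrates at a pseudo-true value and its marginal likelihood ranks misspecified models by Kullback–Leibler divergence. We determine what happens when the moment functions have power tails instead, of any index above one and of the same order in all directions and at all parameter values. For continuous moment functions on compact parameter spaces, the log ETEL ratio of a misspecified model is asymptotically equivalent to the log empirical likelihood ratio. After rescaling, both converge to the value of a random linear program. Correct models still beat misspecified ones.

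We obtain more for linear models with tail index above two, a positive density of extreme directions, and a Jacobian with full-rank mean and moments of all orders. If all candidates are misspecified, each one that is not nested in another is selected infinitely often, and each posterior concentrates infinitely often near every parameter value. The posterior is nevertheless asymptotically normal in total variation. Both its center and the exponent of its rate of contraction are random in the limit.

## 1 Introduction

An overidentified model of the form $\mathbf E[g(X,\theta)]=0$ is seldom exactly true, so a Bayesian analysis of it should behave sensibly when the restrictions fail. This is a main reason for basing the analysis on the ETEL. Schennach [2007] showed that the empirical likelihood (EL) estimator can lose root-$n$ consistency under misspecification while the ETEL estimator keeps it. Chib, Shin and Simoni [2016] proposed selecting moments by the marginal likelihood (ML) of the ETEL. In the published version of that work, Chib et al. [2018] prove a Bernstein–von Mises theorem around a pseudo-true value. They also show that, among misspecified models, the ML selects the one closest to the truth in Kullback–Leibler divergence.

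These results on misspecification require $\mathbf E[e^{\lambda'g(X,\theta)}]$ to be finite for $\lambda$ in an open set. That is a demanding condition for incomes, firm sizes or asset returns, and it already fails in a regression with normal instruments and independent Student errors. This paper asks what the posterior estimates, and which model the ML selects, for such data.

The answer rests on one mechanism. A false restriction is met by putting extra weight on a few extreme observations, and the log-likelihood measures the smallest weight that suffices. We draw four consequences, for i.i.d. data and a fixed number of moments.

1. Suppose that the parameter space is compact, that $g$ is continuous in $\theta$, and that $g$ has tails of power or log-normal type, of the same order in all directions and at all $\theta$, with more than one finite moment. Then the ETEL and the EL are first-order equivalent under misspecification, and correct models still beat misspecified ones (Theorem 3.1). For power tails, the rescaled log-ML converges to the value of a random optimization problem (Theorem 3.2).

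2. Consider linear models with tail index $\alpha>2$, a positive density of extreme directions, and a Jacobian with full-rank mean and moments of all orders. Suppose that all candidates are misspecified. Then, along almost every data sequence, every candidate not nested in another is selected infinitely often, however badly it fits. Each posterior concentrates infinitely often near every parameter value (Theorem 3.3).

3. For linear models whose sample space can carry such tails, this recurrence is generic, in the sense of Baire category, among misspecified distributions with moments of *all* orders (Theorem 3.4). No polynomial moment condition can therefore replace the exponential one.

4. Under the conditions of item 2, the posterior is asymptotically normal in total variation. Its center converges in law to a random point with full support. Its width is $n^{-\kappa+o(1)}$, where the exponent $\kappa$ is itself random (Theorem 3.5).

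The last result means that the shape of the posterior gives no warning. It is narrow and Gaussian, yet two independent samples produce disjoint credible ellipsoids with probability tending to one. All our results are asymptotic. The limit theory does not cover moment vectors whose components have tails of different orders.

Earlier work falls into three groups. The first develops Bayesian inference from the EL of Owen [1988] and from the ETEL. It includes Lazar [2003], Schennach [2005] and Chib et al. [2018, 2022, 2026]. Its theory of misspecification is organized around a deterministic pseudo-true value.

The second group studies the breakdown of such targets. Csiszár [1975], Sueishi [2013] and Chen et al. [2024] discuss the existence and degeneracy of population projections. Andrews et al. [2026] show that concentration at pseudo-true values is sensitive to the tails of the prior. Closest to us, Ghosh and Chaudhuri [2019] find that the misspecified EL puts a large weight on one extreme observation. They obtain the EL part of Theorem 3.1 for a scalar moment at a fixed parameter value, under conditions that exclude power tails.

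The third group concerns unstable posteriors. Berk [1966], Yang and Zhu [2018] and Huggins and Miller [2023] describe random choices between parameters or models that are equally, or almost equally, wrong. In our setting the sizes of the violations may be arbitrarily different. Our category argument follows Freedman [1965]. The Poisson limit of the convex hull of a heavy-tailed sample is classical; see Davis et al. [1987] and Kabluchko et al. [2019].

Section 2 describes the setting, Section 3 states the results, and Section 4 gives an example and a remedy. Proofs are in the Appendix.

## 2 The setting

### 2.1 The posterior distribution and the marginal likelihood

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and write $x^{(n)}$ for the first $n$ observations. There are finitely many candidate models $M$, each with a parameter space $\Theta_M$ and a prior $\pi_M$. As in Chib et al. [2016], a restriction that a model does not impose is given a free parameter, so all models have the same number $d$ of moments. We regard $g(X,\cdot)$ as an $\mathbb R^d$-valued function on the disjoint union $\Theta$ of the $\Theta_M$.

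Put $\mu(\theta)=\mathbf E[g(X,\theta)]$, $g_i=g(X_i,\theta)$ and $\bar g=n^{-1}\sum_i g_i$. Model $M$ is *misspecified* if $\mu$ has no zero in $\Theta_M$, and *correct* otherwise.

When the origin is interior to the convex hull of the $g_i$, define
$$
\hat\lambda=\arg\min_{\lambda\in\mathbb R^d}\sum_i e^{\lambda'g_i},\qquad w_i=\frac{e^{\hat\lambda'g_i}}{\sum_je^{\hat\lambda'g_j}},\qquad f_n(\theta)=-\sum_i\log(nw_i).
$$
Otherwise set $f_n(\theta)=\infty$. The ETEL is $n^{-n}e^{-f_n(\theta)}$, and the ML is
$$
m(x^{(n)};M)=n^{-n}\int e^{-f_n}\,d\pi_M .
$$
The posterior within model $M$ is $\Pi_{n,M}\propto e^{-f_n}\pi_M$. The posterior on $\Theta$, with equal prior model probabilities, is $\Pi_n\propto e^{-f_n}\sum_M\pi_M$. If a normalizing constant vanishes, we take the posterior to be the prior.

The EL counterpart $f_n^{EL}(\theta)$ is the infimum of $-\sum_i\log(nw_i)$ over all probability vectors with $\sum_iw_ig_i=0$.

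### 2.2 Heavy tails

Let $R=\sup_\theta|g(X,\theta)|$ and $\bar F(x)=P(R>x)$.

**Assumption 1.** *Each $\Theta_M$ is a compact metric space, $\pi_M$ has full support, and $g(X,\cdot)$ is continuous.*

**Assumption 2.** *(a) $\mathbf E R^\beta<\infty$ for some $\beta\in(1,2]$; $\bar F$ is positive; $-\log\bar F$ is slowly varying; and $\limsup_{x\to\infty}\bar F(2x)/\bar F(x)<1$.*

*(b) As $x\to\infty$, the law of $g(X,\cdot)/R$ given $R>x$ converges weakly in $C(\Theta,\mathbb R^d)$ to a law $\sigma$. Moreover $\sigma\{s:v's(\theta)>0\}>0$ for all $\theta\in\Theta$ and $v\ne0$.*

**Assumption 3.** *$\bar F$ is regularly varying with index $-\alpha$, where $\alpha>1$.*

Assumption 2(a) holds for log-normal tails and is implied by Assumption 3. Assumption 2(b) says that extremes of comparable size occur in every half-space. It lets them depend on $\theta$, as they do with heavy-tailed regressors. The convergence in 2(b), together with Assumption 3, is regular variation in function space, as in de Haan and Lin [2001].

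The two relevant scales are
$$
a_n=\inf\{x:\bar F(x)\le1/n\},\qquad c_n=n/a_n .
$$
Both tend to infinity. Under Assumption 3, $c_n=n^{1-1/\alpha+o(1)}$.

## 3 Marginal Likelihood and Limit Results

### 3.1 Moment selection

The central quantity is the smallest mass that must be added to the observations to make the restrictions hold:
$$
\gamma_n(\theta)=\inf\Big\{\sum_it_i:\ t_i\ge0,\ \bar g+\sum_it_ig_i=0\Big\}=\sup\big\{-\lambda'\bar g:\ \lambda'g_i\le1\text{ for all }i\big\}. \tag{3.1}
$$
The second equality is linear programming duality. The first theorem states that both likelihoods reduce to $\gamma_n$.

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$
\sup_{\theta\in\Theta}\big\{|f_n-n\gamma_n|+|f_n^{EL}-n\gamma_n|\big\}=o_P(c_n).
$$
*If $M$ is misspecified, then $f_n/f_n^{EL}\to1$ in probability, uniformly on $\Theta_M$, and $-\log\{n^nm(x^{(n)};M)\}$ is of exact order $c_n$ in probability. If $M$ is correct, the last quantity is $o_P(c_n)$. Hence, if some candidate is correct, the ML selects a correct model with probability tending to one.*

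### 3.2 Comparison of misspecified models

Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process. Let $s_1,s_2,\dots$ be i.i.d. from $\sigma$, independently of them, and put $\xi_j=\tau_j^{-1/\alpha}s_j$. The limit of (3.1) is the random function
$$
\Gamma(\theta)=\min\Big\{\sum_jt_j:\ t_j\ge0,\ \mu(\theta)+\sum_jt_j\xi_j(\theta)=0\Big\}. \tag{3.2}
$$
For $s$ in the support of $\sigma$, let
$$
\mathcal Z(s)=\{\theta\in\Theta:\ \mu(\theta)+ts(\theta)=0\text{ for some }t>0\}.
$$
These are the parameter values that one outlier of shape $s$ can reconcile with the restrictions.

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

*(a) The function $f_n/c_n$ converges in law to $\Gamma$ in the uniform norm. Jointly over the candidates,*
$$
-c_n^{-1}\log\{n^nm(x^{(n)};M)\}\ \Rightarrow\ \min_{\Theta_M}\Gamma .
$$

*(b) Suppose that all candidates are misspecified. Let $U$ be an open set containing a nonempty $\mathcal Z(s)$. Then*
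$$
\inf_{\epsilon>0}\liminf_{n}P\{\Pi_n(U)>1-\epsilon\}>0\qquad\text{and}\qquad\limsup_n\Pi_n(U)=1\ \text{ a.s.} \tag{3.3}
$$

In linear models we can identify the sets $\mathcal Z(s)$ and drop compactness.

**Assumption 4.** *(a) $g(X,\psi)=y-B\psi$, where $y\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$ are functions of $X$, and $\mathbf EB$ is invertible. The candidates are indexed by distinct proper subsets $I$ of $\{1,\dots,d\}$. Model $M_I$ sets $\psi_j=0$ for $j\in I$. The other coordinates form $\theta\in\mathbb R^p$, $p=d-|I|$, and have a continuous positive prior density.*

*(b) $\|B\|$ has moments of all orders. The function $P(|y|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$. The law of $y/|y|$ given $|y|>x$ converges weakly to a law $\sigma$ with a positive density on the unit sphere.*

Any linear model with a full-rank expected Jacobian takes the algebraic form in (a) once constant columns are added to $B$. Under Assumption 4 we define $a_n$ from the tail of $|y|$, and the $\xi_j$ are vectors that do not depend on $\theta$.

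**Theorem 3.3.** *Let Assumption 4 hold, and suppose that all candidates are misspecified.*

*(a) If $M$ is not nested in another candidate, then (3.3) holds with $U=\Theta_M$. In particular, almost surely $M$ has the largest ML for infinitely many $n$.*

*(b) Almost surely, $\limsup_n\Pi_{n,M}(U)=1$ for every candidate $M$ and every nonempty open $U\subset\Theta_M$.*

The next theorem shows that this behavior is not peculiar to regular variation. Fix the maps $y$ and $B$, the candidates and the priors. Let $\mathbb M$ be the set of laws under which $|y|+\|B\|$ has moments of all orders, Assumption 4(a) holds, and all candidates are misspecified. Give it the topology generated by the distances
$$
\int(1+|y|+\|B\|)^q\,d|P-P'|,\qquad q=1,2,\dots
$$

**Theorem 3.4.** *Suppose that, for arbitrarily large $\alpha$, some law on the sample space satisfies Assumption 4(b). Then $\mathbb M$ is a Baire space, and the almost sure conclusions of Theorem 3.3 hold for every $P$ in a dense $G_\delta$ subset of $\mathbb M$.*

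Section 4.1 verifies the hypothesis for instrumental variable regression.

### 3.3 The shape of the posterior

Fix one misspecified model under Assumption 4. From now on $B$ denotes the $p$ retained columns, so that $g=y-B\theta$, and we write $G=\mathbf EB$.

By Lemma A.3, $\Gamma$ almost surely has a unique minimizer $\theta^*$. At $\theta^*$ the program (3.2) has a unique solution $t^*$, and $J=\{j:t_j^*>0\}$ has $d-p$ elements. Thus one extreme observation is used for each overidentifying restriction. The remaining extremes determine the width of the posterior, through
$$
\rho=\min_{v:\ v'\xi_j=1\ (j\in J)}\ \max_{j\notin J}v'\xi_j,\qquad
\kappa=\min\Big\{\frac12,\ \Big(1-\frac1\alpha\Big)\Big(1-\frac\rho2\Big)\Big\}. \tag{3.4}
$$
Let $\hat\theta_n$ minimize $f_n$, and let $H_n=\nabla^2f_n(\hat\theta_n)$. With probability tending to one, both exist and $H_n$ is positive definite.

**Theorem 3.5.** *Let Assumption 4 hold and let $M$ be misspecified.*

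*(a) $\|\Pi_{n,M}-\mathcal N(\hat\theta_n,H_n^{-1})\|_{TV}\to0$ in probability.*

*(b) If $h_n^-$ and $h_n^+$ are the smallest and largest eigenvalues of $H_n$, then*
$$
\Big(\hat\theta_n,\ \frac{\log h_n^-}{2\log n},\ \frac{\log h_n^+}{2\log n}\Big)\ \Rightarrow\ (\theta^*,\kappa,\kappa).
$$
*The maximum EL estimator differs from $\hat\theta_n$ by $o_P(1)$.*

*(c) The law of $\theta^*$ is absolutely continuous and has support $\mathbb R^p$. The law of $\kappa$ has support $[\frac12-\frac1{2\alpha},\frac12]$ and an atom at $\frac12$.*

Credible ellipsoids therefore shrink to a point whose limiting law has no atoms. They cover any fixed parameter value with probability tending to zero, whichever definition of the pseudo-true value one adopts.

## 4 An Example and a Remedy

### 4.1 Linear IV regression with Student errors

Let $Y=D'\theta_0+Z'\delta+\varepsilon$. The instruments $Z\sim\mathcal N_d(0,\Sigma)$, with $\Sigma$ nonsingular, are independent of $\varepsilon\sim t_\alpha$, $\alpha>2$. The regressors $D$ have moments of all orders and may be endogenous. Suppose that $G=\mathbf E[ZD']$ has rank $p$, and use $g=Z(Y-D'\theta)$. The model is misspecified when $\Sigma\delta$ is outside the range of $G$.

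The vector $Z\varepsilon$ is elliptical, and it is regularly varying by the lemma of Breiman [1965]. The other terms of $y=ZY$ have moments of all orders. Hence Assumption 4(b) holds, and the $\xi_j$ form a Poisson process with intensity proportional to $(x'\Sigma^{-1}x)^{-(\alpha+d)/2}$.

For $d=p+1$ the limit is explicit. Let $\theta_{2SLS}$ minimize $\mu(\theta)'\Sigma^{-1}\mu(\theta)$, and let $\Delta>0$ be the minimum. Then
$$
\theta^*\ \overset{d}{=}\ \theta_{2SLS}+\Big(\frac{\Delta}{\alpha+1}\Big)^{1/2}(G'\Sigma^{-1}G)^{-1/2}\,\mathbf t,
$$
where $\mathbf t$ is a standard $p$-variate Student vector with $\alpha+1$ degrees of freedom.

To see this, transform to $\Sigma=I$. Write a point as $(x_1,x_2)$, with $x_1$ along $-\mu(\theta_{2SLS})$ and $x_2$ in the range of $G$. The active point is the one with the largest $x_1$, and $G(\theta^*-\theta_{2SLS})=\sqrt\Delta\,x_2/x_1$. Given the first coordinates of all points, $u=x_2/x_1$ has density proportional to $(1+|u|^2)^{-(\alpha+1+p)/2}$, which gives the claim.

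So two-stage least squares converges, while the center of the posterior keeps a dispersion proportional to the size of the violation.

### 4.2 A tilting function of linear growth

The instability comes from the growth of the exponential function. Replace $e^u$ by $\varphi(u)=u+\sqrt{1+u^2}$, a deformed exponential of Kaniadakis [2001] that agrees with $e^u$ to second order at zero. Let $\Phi(u)=\int_0^u\varphi$, let $\tilde\lambda$ minimize $\sum_i\Phi(\lambda'g_i)$, and define $\tilde f_n$ from the weights $w_i\propto\varphi(\tilde\lambda'g_i)$. These weights are positive and satisfy the restrictions. A standard argument gives the following.

**Proposition 4.1.** *Let Assumption 1 hold, with $\mathbf ER^2<\infty$ and $P\{v'g(X,\theta)>0\}>0$ for all $\theta$ and $v\neq0$. Let $\lambda(\theta)$ minimize $\mathbf E\Phi(\lambda'g)$, and let $dP_\theta\propto\varphi(\lambda(\theta)'g)\,dP$. Then $\tilde f_n/n\to \mathrm{KL}(P\|P_\theta)$ uniformly, almost surely. The limit is continuous and vanishes exactly where $\mu$ does. If a unique candidate minimizes $\min_{\Theta_M}\mathrm{KL}(P\|P_\theta)$, then almost surely the ML based on $\tilde f_n$ selects it for all large $n$.*

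## Appendix: Proofs

We write $a=a_n$, $c=c_n$ and $\ell=\log c$. The constant $C$ may change from line to line.

### A.1 Two lemmas

**Lemma A.1.** *Suppose that the origin is interior to the convex hull of the $g_i$, and put $u_i=\hat\lambda'g_i$. Then*
$$
\max_iu_i\le\log(1+n\gamma_n),\qquad \sum_iu_i(e^{u_i}-1)\le n\gamma_n\log(1+n\gamma_n). \tag{A.1}
$$
*For every $\lambda$ with $\max_i\lambda'g_i<1$,*
$$
\sum_i\log(1-\lambda'g_i)\le f_n^{EL}\le f_n\le\sum_i(e^{u_i}-1-u_i). \tag{A.2}
$$
*The first two inequalities in (A.2) hold without the condition on the convex hull.*

*Proof.* If $\hat\lambda=0$, then (A.1) is trivial. Otherwise $u^*=\max_iu_i>0$. The first-order condition gives $\sum_iu_ie^{u_i}=0$. Since $\hat\lambda/u^*$ is feasible in the dual program of (3.1),
$$
\sum_iu_i(e^{u_i}-1)=-n\hat\lambda'\bar g\le nu^*\gamma_n .
$$
Every term on the left is nonnegative, so $e^{u^*}-1\le n\gamma_n$. This proves (A.1).

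For feasible weights, $\log x\le x-1$ gives $\sum_i\log\{nw_i(1-\lambda'g_i)\}\le0$, which is the first inequality in (A.2). The second holds because the ETEL weights are feasible. The third follows by applying $\log x\le x-1$ to $f_n=n\log(n^{-1}\sum_ie^{u_i})-\sum_iu_i$. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $K$ such that, for large $n$ and with probability at least $1-\epsilon$,*
$$
\max_iR_i\le Ka,\qquad \max_iv'g_i(\theta)\ge a|v|/K\quad\text{for all }\theta,v. \tag{A.3}
$$

*Proof.* We have $n\bar F(a)\le1<n\bar F(a/2)$. Also $\bar F(2x)\le q\bar F(x)$ for some $q<1$ and all large $x$. Hence, for fixed $j$ and large $n$,
$$
n\bar F(2^ja)\le q^j,\qquad n\bar F(2^{-j-1}a)\ge q^{-j}.
$$
The first inequality bounds the maximum.

By Assumption 2(b) and compactness, there are a finite subset $\mathcal S$ of the support of $\sigma$ and $r>0$ such that $\max_{s\in\mathcal S}v's(\theta)\ge2r$ for all $\theta$ and unit $v$. Fix $s\in\mathcal S$, and consider the observations with $R_i>2^{-j-1}a$ and $\|g(X_i,\cdot)/R_i-s\|_\infty<r$. By the portmanteau theorem, their expected number is at least $q^{-j}/C$ for large $n$, with $C$ independent of $j$. So there is one for every $s\in\mathcal S$, except with probability at most $|\mathcal S|\exp(-q^{-j}/C)$. Take $j$ large. ∎

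### A.2 Proof of Theorem 3.1

Work on the event (A.3), intersected with $\{n^{-1}\sum_iR_i\le\mathbf ER+1\}$. All bounds are uniform in $\theta$. A dual solution $\lambda^*$ of (3.1) has $|\lambda^*|\le K/a$. Together with the primal program, this gives
$$
|\bar g|/K\le n\gamma_n/c\le K|\bar g| . \tag{A.4}
$$
By (A.1) and (A.3), $\max_i u_i\le\ell+C$ and $|\hat\lambda|\le2K\ell/a$ for large $n$. Fix $\epsilon\in(0,1)$.

*Lower bound.* For $x\le1-\epsilon$ we have $\log(1-x)\ge-x-C_\epsilon|x|^\beta$. Taking $\lambda=(1-\epsilon)\lambda^*$ in (A.2) yields
$$
f_n^{EL}\ge(1-\epsilon)n\gamma_n-Ca^{-\beta}\sum_iR_i^\beta=(1-\epsilon)n\gamma_n-o_P(c).
$$

*Upper bound.* Let $\Lambda=-\log\bar F$, so that $\ell\le\log n\le\Lambda(a)=a^{o(1)}$. Split the last sum in (A.2) into three parts, using a small $\eta>0$.

(i) By (A.1), the terms with $u_i>(1-\epsilon)\ell$ contribute at most $n\gamma_n(\ell+C)/\{(1-\epsilon)\ell\}$.

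(ii) Each other term with $R_i>\eta a$ is at most $c^{1-\epsilon}+2K^2\ell$. By slow variation, the expected number of such terms is at most $n\bar F(\eta a)\le n^{o(1)}$. Markov's inequality gives $c\ge n^{1-1/\beta}/C$, so these terms contribute $o_P(c)$.

(iii) Potter's bound [Bingham et al., 1987, Theorem 1.5.6] gives $\Lambda(a)\le2(a/x)^{1/2}\Lambda(x)$ for $x_0\le x\le a$, with $x_0$ fixed. Hence $|u_i|\le1+4K\sqrt\eta\,\Lambda(R_i)$ when $R_i\le\eta a$ and $n$ is large.

The variable $\Lambda(R)$ has an exponential moment, because $P\{R>0,\ \bar F(R/2)\le t\}\le t$ and $\Lambda(x)\le2\Lambda(x/2)+C$. Choose $\beta'\in(1,\beta)$. By Hölder's inequality, $\mathbf E[R^{\beta'}e^{4K\sqrt\eta\Lambda(R)}]<\infty$ for small $\eta$. Since $e^u-1-u\le C|u|^{\beta'}e^{|u|}$, the terms with $R_i\le\eta a$ contribute $O_P\{n(\ell/a)^{\beta'}\}=o_P(c)$.

As $\epsilon$ is arbitrary, the uniform approximation follows.

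By the uniform law of large numbers, $\sup_\theta|\bar g-\mu|\to0$. If $M$ is misspecified, $|\mu|$ is bounded away from zero on $\Theta_M$, and (A.4) gives the assertions for this case. If $M$ is correct, integrate over $\{|\mu|<\epsilon\}$, which has positive prior mass. This gives $0\le-\log\{n^nm(x^{(n)};M)\}\le\{K\epsilon+o_P(1)\}c$. ∎

### A.3 Proof of Theorem 3.2

(a) For each $\eta>0$, the number of observations with $R_i>\eta a$ is asymptotically Poisson with mean $\eta^{-\alpha}$. Given that number, they are i.i.d. Their pairs $(R_i/(\eta a),\,g(X_i,\cdot)/R_i)$ converge in law to an independent Pareto$(\alpha)$ radius and direction with law $\sigma$. Label the observations by decreasing $R_i$. Then $(g(X_j,\cdot)/a)_{j\ge1}\Rightarrow(\xi_j)_{j\ge1}$ in the product topology.

By Skorokhod's representation, we may assume that this convergence, the uniform law of large numbers and the approximation of Theorem 3.1 all hold almost surely.

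The $s_j$ are almost surely dense in the support of $\sigma$. As in Lemma A.2, there are therefore random $N$ and $r>0$ with two properties. The convex hull of $\xi_1(\theta),\dots,\xi_N(\theta)$ contains the ball of radius $2r$ about zero for every $\theta$, and $\|\xi_{N+1}\|_\infty<r$. Only the first $N$ points then matter in (3.2), and likewise in (3.1) for large $n$.

Now $\Gamma(\theta)$ is the gauge of this polytope at $-\mu(\theta)$, and $a\gamma_n(\theta)$ is the gauge of the rescaled sample polytope at $-\bar g$. If two polytopes contain the ball of radius $r$ and their generating points differ by at most $\delta$, each lies in $1+\delta/r$ times the other. So $\Gamma$ is continuous, and $n\gamma_n/c=a\gamma_n\to\Gamma$ uniformly. Hence $f_n/c\to\Gamma$ uniformly.

For the ML, bound the integral above by $\exp(-\inf_{\Theta_M}f_n)$. Bound it below by integrating over a small neighborhood of a minimizer of $\Gamma$ on $\Theta_M$.

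(b) Let $\mu(\theta_0)+t_0s(\theta_0)=0$ with $t_0>0$. By compactness there is $\eta\in(0,1/2)$ such that
$$
|\mu(\theta)+ts(\theta)|>2t_0\eta\qquad\text{for all }\theta\notin U,\ t\in[0,2t_0]. \tag{A.5}
$$
Consider two events. The first is that the Poisson points of norm at most $\eta$ have a convex hull containing the ball of radius $r$ at every $\theta$. It has positive probability for some deterministic $r\in(0,\eta)$. The second is that exactly one point has norm above $\eta$, and that it lies within $r$ of $s$. This event has positive probability and is independent of the first.

On both events, give the large point weight $t_0$. The residual at $\theta_0$ has norm at most $t_0r$, so $\Gamma(\theta_0)\le2t_0$. Conversely, if $\Gamma(\theta)\le2t_0$, its optimal weights satisfy $|\mu(\theta)+t_1s(\theta)|\le\eta\sum_jt_j\le2t_0\eta$, so $\theta\in U$.

Thus $\inf_{U^c}\Gamma>\min\Gamma$ with positive probability. On that event $\Pi_n(U)\to1$ in the representation of part (a). This proves the first statement in (3.3).

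It follows that $\{\limsup_n\Pi_n(U)=1\}$ has positive probability for the original data sequence. This event is invariant under finite permutations of the data. By the Hewitt–Savage law it has probability one. ∎

### A.4 Proofs of Theorems 3.3 and 3.4

Under Assumption 4, $P(\|B\|>\epsilon x)=o\{P(|y|>x)\}$ for every $\epsilon>0$. So Assumptions 2 and 3 hold on every closed ball of parameters, with constant functions $s$ and an asymptotically equivalent scale $a_n$.

To control large $\theta$, suppose that $\max_i|y_i|\le Ka$. For large $L$, with probability tending to one, $|\bar g|\ge|\theta|/C$ for all $|\theta|\ge L$. In (A.2) take
$$
\lambda=-\frac{L}{4Ka|\theta|}\,\frac{\bar g}{|\bar g|}.
$$
Since $\max_i\|B_i\|=o_P(a)$, we have $|\lambda'g_i|\le1/2$ with probability tending to one. The inequality $\log(1-x)\ge-x-x^2$ for $|x|\le 1/2$ then gives
$$
\inf_{|\theta|\ge L}f_n\ge\inf_{|\theta|\ge L}f_n^{EL}\ge c\Big\{\frac{L}{4KC}-o_P(1)\Big\}. \tag{A.6}
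$$
Also $|\mu(\theta)|$ and $\Gamma(\theta)$ tend to infinity with $|\theta|$, so (A.5) remains available. Theorem 3.2 therefore holds under Assumption 4, with locally uniform convergence of $f_n/c$.

*Proof of Theorem 3.3.* (a) Let $\psi^0$ solve $\mathbf E[y-B\psi]=0$ in the full parametrization, and let $M=M_I$. Define $\psi$ by $\psi_j=0$ for $j\in I$. For $j\notin I$, put $\psi_j=\psi^0_j+1$ if $\psi_j^0\ge0$, and $\psi_j=\psi^0_j-1$ otherwise.

Take $s=-\mu(\psi)/|\mu(\psi)|$. Then $\mathcal Z(s)$ consists of the points of the candidate models on the ray $\psi^0+t(\psi-\psi^0)$, $t>0$. No coordinate outside $I$ vanishes on this ray. Every other candidate sets some coordinate outside $I$ to zero, since $M$ is not nested in it. Hence $\emptyset\ne\mathcal Z(s)\subset\Theta_M$, and Theorem 3.2(b) applies.

(b) Take $M$ as the only candidate, fix $\theta_0$, and let $s=-\mu(\theta_0)/|\mu(\theta_0)|$. Since $\mathbf Ey$ is outside the range of $G$, the equation $\mu(\theta)=t\mu(\theta_0)$ forces $t=1$ and $\theta=\theta_0$. So $\mathcal Z(s)=\{\theta_0\}$. Apply Theorem 3.2(b) to a countable base of open sets. ∎

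*Proof of Theorem 3.4.* The laws with all moments finite form a completely metrizable space under the stated distances. The set $\mathbb M$ is open in it, so it is a Baire space.

The conclusions amount to $\limsup_nY_n=1$ almost surely, for countably many sequences $Y_n$ of posterior probabilities. Fix one of them. Put
$$
E_N=\bigcup_{n\ge N}\{Y_n>1-1/N\},\qquad O_N=\{P:P^\infty(E_N)>1-1/N\}.
$$
The set $O_N$ is open in total variation, since $P^\infty(E_N)$ is a supremum of probabilities of events that depend on finitely many observations.

To see that $O_N\cap\mathbb M$ is dense, fix $P\in\mathbb M$ and $q$. Take a law $P_\alpha$ satisfying Assumption 4(b) with $\alpha>q$. For small $\epsilon$, the mixture $(1-\epsilon)P+\epsilon P_\alpha$ is close to $P$ in the first $q$ distances and satisfies the hypotheses of Theorem 3.3. It therefore lies in $O_N$. Condition it on $\{|y|+\|B\|\le L\}$. For large $L$, the result is in $O_N\cap\mathbb M$ and is still close to $P$.

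The events $E_N$ decrease, so $P^\infty(\bigcap_NE_N)=1$ for $P\in\bigcap_NO_N$. Baire's theorem completes the proof. ∎

### A.5 Proof of Theorem 3.5

**Lemma A.3.** *Almost surely, the following hold.*

*(i) Minimizing (3.2) over $(\theta,t)$ gives a unique solution $(\theta^*,t^*)$.*

*(ii) The vectors $\xi_j$, $j\in J$, and the columns of $G$ form a basis of $\mathbb R^d$.*

*(iii) The vector $v^*$ defined by $G'v^*=0$ and $\xi_j'v^*=1$ for $j\in J$ satisfies $\sup_{j\notin J}\xi_j'v^*<1$.*

*(iv) The minimum in (3.4) is attained, and $0<\rho<1$.*

*Proof.* Let $k=d-p$, and project on the orthogonal complement of the range of $G$. The projected points generate a polytope with zero in its interior. They have joint densities. Hence no $k+1$ of them lie on an affine hyperplane, and the nonzero projection of $-\mathbf Ey$ is not in the span of fewer than $k$ of them.

The ray through that projection therefore meets the relative interior of a facet that contains exactly $k$ points. These points form $J$, and $v^*$ is the normal of the facet. This gives (ii) and (iii), and complementary slackness gives (i).

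The points outside $J$ also positively span $\mathbb R^d$, so $\max_{j\notin J}v'\xi_j\ge|v|/C$. Since $v^*$ is feasible in (3.4), (iv) follows. ∎

Label the observations by decreasing $|y_i|$. Redefine $R_i=1+|y_i|+\|B_i\|$, and fix $\epsilon\in(0,\alpha-2)$. By Skorokhod's representation we may assume that, almost surely:

- $y_j/a\to\xi_j$ for every $j$, and $\max_i\|B_i\|\le n^{o(1)}$;
- the empirical law of $(y,B)$ converges weakly, $\bar y\to\mathbf Ey$, $\bar B\to G$, and $\sum_iR_i^{2+\epsilon}=O(n)$;
- $f_n/c$, $f_n^{EL}/c$ and $n\gamma_n/c$ converge to $\Gamma$ locally uniformly, and (A.6) holds.

Fix such a realization. Constants may depend on it. The ETEL and EL estimators both converge to $\theta^*$.

Write $f=f_n$, $\lambda=\hat\lambda(\theta)$, $e_i=e^{u_i}$ and $\bar e=n^{-1}\sum_ie_i$. Let $\tilde O(x)$ denote a quantity bounded by $xn^{o(1)}$. Note that $c^2/n=c/a=n/a^2$. The estimates below hold along every sequence $\theta\to\theta^*$, and hence uniformly on shrinking neighborhoods of $\theta^*$.

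**Step 1: the weights.** By (A.1), $|\lambda|\le C\ell/a$ and $e_i\le Cc$. Since $|e^u-1|\le2|u|+u(e^u-1)$, it also gives
$$
\sum_i|e_i-1|=O(c\ell),\qquad \bar e=1+O(\ell/a). \tag{A.7}
$$
Given $\eta>0$, we have $R_i\le\eta a$ for all $i>N$ if $N$ is a large fixed integer. The function $x/\log x$ increases for $x\ge 3$, and $\ell=O(\log a)$. Hence $|u_i|\le C\ell R_i/a\le1+C\eta\log R_i$ for $i>N$. So, for every sufficiently large fixed $N$,
$$
e^{|u_i|}\le CR_i^\epsilon\qquad(i>N). \tag{A.8}
$$
In particular $n^{-1}\sum_{i>N}|e_i-1||g_i|\to0$. The condition $\sum_ie_ig_i=0$ then gives
$$
\mu(\theta^*)+\sum_{j\le N}(e_j/c)\xi_j\to0 .
$$
Let $t$ be a limit point of $(e_j/c)_{j\le N}$. If $t_j>0$, then $u_j/\ell\to1$ along the subsequence. So (A.1) gives $\sum_jt_j\le\Gamma(\theta^*)$, and Lemma A.3(i) shows that $e_j/c\to t_j^*$.

Write $S=\sum_ie_ig_ig_i'=S_1+S_0$, where $S_1$ is the sum over $J$. We obtain
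$$
\frac{S_1}{na}\to\sum_{j\in J}t_j^*\xi_j\xi_j',\qquad\|S_0\|=o(na),\qquad S\ge \frac nC I,\qquad\sum_ie_i|g_i|=O(n). \tag{A.9}
$$
For the third bound, keep the observations with $R_i$ below a large constant. On them $e_i\to1$ uniformly, and $\mathbf E[g(X,\theta^*)g(X,\theta^*)']$ is nonsingular.

**Step 2: derivatives.** The function $f$ is smooth near $\theta^*$, by the implicit function theorem. Let dots denote derivatives in a unit direction $h$. Put
$$
b_i=B_ih,\qquad x=nS^{-1}\bar Bh,\qquad Q=n^2\bar B'S^{-1}\bar B,\qquad q=h'Qh=x'Sx,\qquad z=-nS^{-1}\bar g .
$$
By Lemma A.3(ii), the component $\nu$ of $\bar Bh$ orthogonal to $\{g_j:j\in J\}$ has length at least $1/C$. By Cauchy–Schwarz, $q\ge n^2|\nu|^4/\nu'S_0\nu$. Thus
$$
\frac{n^2}{C\|S_0\|}\le q\le Cn^2\|S^{-1}\|,\qquad\text{so that}\quad c\ll q\le Cn. \tag{A.10}
$$
Moreover $(na/C)\,x'S_1x\le|S_1x|^2=|n\bar Bh-S_0x|^2\le Cn^2+2\|S_0\|q$. Therefore
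$$
x'S_1x=o(q). \tag{A.11}
$$

We have $\dot u_i=\dot\lambda'g_i-\lambda'b_i$ and $\ddot u_i=\ddot\lambda'g_i-2\dot\lambda'b_i$. Differentiating $\sum_ie_ig_i=0$ twice gives
$$
S\dot\lambda=\sum_ie_i(b_i+g_i\lambda'b_i)=n\bar Bh+\tilde O(c),\qquad
S\ddot\lambda=\sum_ie_i\big(-\dot u_i^2g_i+2\dot u_ib_i+2g_i\dot\lambda'b_i\big). \tag{A.12}
$$
The first equation, with (A.9) and (A.10), implies
$$
\sum_ie_i(\dot u_i-x'g_i)^2=\tilde O(c/a)=o(q),\qquad|\dot\lambda|\le C\sqrt{q/n}. \tag{A.13}
$$

Let $\omega_i=e_i/\bar e-1$. Then $\sum_i|\omega_i|=\tilde O(c)$ and $\sum_i\omega_ig_i=Sz$. From $f=n\log\bar e-\sum_iu_i$,
$$
\dot f=z'S\dot\lambda-\lambda'\sum_i\omega_ib_i=nz'\bar Bh+\tilde O(c|z|+c/a),
$$
$$
\ddot f=\frac1{\bar e}\sum_ie_i\dot u_i^2-\frac{(\sum_ie_i\dot u_i)^2}{n\bar e^2}+z'S\ddot\lambda-2\dot\lambda'\sum_i\omega_ib_i .
$$

Suppose that $az=O(1)$. The second term of $\ddot f$ is $\tilde O(c/a)$, because $\sum_ie_i\dot u_i=-\lambda'\sum_ie_ib_i$. The fourth term is $\tilde O(\sqrt{qc/a})$. By Cauchy–Schwarz, (A.9) and (A.13), the last two summands in (A.12) also contribute $\tilde O(\sqrt{qc/a})$ to $z'S\ddot\lambda$. All these errors are $o(q)$. Hence
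$$
h'\nabla^2f\,h=x'Tx+o(q),\qquad T=\sum_ie_i(1-z'g_i)g_ig_i'. \tag{A.14}
$$

Now suppose only that $\nabla f=o(c)$. The formula for $\dot f$ and the equation $Sz=-n\bar g$ give
$$
G'(az)=o(1+|az|),\qquad\sum_{j\in J}t_j^*\xi_j\{\xi_j'(az)-1\}=o(1+|az|).
$$
By Lemma A.3(ii), $az\to v^*$. By Lemma A.3(iii), $1-z'g_i\in[1/C,C]$ for all $i\notin J$. Combining this with (A.11) and (A.14),
$$
\nabla f=o(c)\quad\Longrightarrow\quad az\to v^*\ \text{ and }\ Q/C\le\nabla^2f\le CQ. \tag{A.15}
$$

**Step 3: a quadratic expansion.** Let hats denote values at $\hat\theta_n$, where (A.15) applies. Define
$$
\mathcal E=\{\theta:(\theta-\hat\theta_n)'\hat Q(\theta-\hat\theta_n)\le\ell^2\}.
$$
Its diameter is $O(\ell/\sqrt c)$. Follow a ray from $\hat\theta_n$ within $\mathcal E$, for as long as $Q\le2\hat Q$ and $|az|\le|v^*|+1$.

On this stretch, (A.13) shows that every $u_i$ changes by at most $C\ell a/\sqrt n+\tilde O(1/a)$. This tends to zero because $\alpha>2$. Also $\sum_ie_i|g_i-\hat g_i|^2=o(n)$. By (A.9),
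$$
\hat S^{-1/2}(S-\hat S)\hat S^{-1/2}\to0,
$$
so $Q=(1+o(1))\hat Q$ as quadratic forms.

By (A.14), $-C\hat Q\le\nabla^2f\le C\hat Q$ on the stretch. Hence $|\nabla f|\le C\ell\sqrt n=o(c)$, and $az\to v^*$ by (A.15). For large $n$, neither stopping condition can therefore bind, and these conclusions hold on all of $\mathcal E$.

It follows that $\hat S^{-1/2}(T-\hat T)\hat S^{-1/2}\to0$ as well. By (A.14) and (A.15), $\nabla^2f=(1+o(1))H_n$ as quadratic forms, uniformly on $\mathcal E$. Thus
$$
f(\theta)-f(\hat\theta_n)=\tfrac12(1+o(1))\,(\theta-\hat\theta_n)'H_n(\theta-\hat\theta_n)\qquad(\theta\in\mathcal E). \tag{A.16}
$$

**Step 4: there is no competing mode.** We claim that $f\ge\min_{\partial\mathcal E}f$ outside $\mathcal E$ for large $n$. If not, along a subsequence $f$ has a local minimizer $\theta'\notin\mathcal E$ with $f(\theta')=f(\hat\theta_n)+O(\ell^2)$. Then $\theta'\to\theta^*$, so the maximum $F$ of $f$ on the segment from $\hat\theta_n$ to $\theta'$ is $f(\hat\theta_n)+o(c)$.

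Let $\mathcal C$ be the connected component of $\{f\le F\}$ that contains this segment. It is compact and shrinks to $\theta^*$. By (A.15), for large $n$ every critical point in $\mathcal C$ is a nondegenerate local minimum.

The descending gradient flow preserves $\mathcal C$, and every trajectory converges to one of these minima. Their basins partition $\mathcal C$ into relatively open sets, at least two of which are nonempty. This contradicts connectedness and proves the claim.

The integral of $e^{f(\hat\theta_n)-f}$ against the prior is therefore at most $e^{-\ell^2/C}$ outside $\mathcal E$. By (A.10) and (A.16), it is at least $n^{-p/2}/C$ inside. Since $\ell$ is of order $\log n$, the outside is negligible.

Change variables to $H_n^{1/2}(\theta-\hat\theta_n)$. Part (a) follows from (A.16), the continuity and positivity of the prior density, and dominated convergence.

**Step 5: the exponent.** Define $\tilde z$ by $\bar B'\tilde z=0$ and $y_j'\tilde z=1$ for $j\in J$. Then $a\tilde z\to v^*$. Put $r_i=y_i'\tilde z$. These numbers do not depend on $\theta$, and $1-r_i\in[1/C,C]$ for $i\notin J$.

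Let $W_i=e_i/\bar e$ and $\phi(W)=W-1-\log W$, so that $f=\sum_i\phi(W_i)$. The moment restriction and (A.7) give
$$
\sum_ir_iW_i=\tilde z'\sum_i(W_i-1)B_i\theta=\tilde O(c/a).
$$
Also $\sum_i|r_i\log W_i|\le C\ell a^{-2}\sum_iR_i^2=\tilde O(c/a)$. Hence $\sum_ir_i\phi(W_i)=-\sum_ir_i+\tilde O(c/a)$.

By (A.8), $\sum_{i>N}\phi(W_i)=\tilde O(c/a)$. For $j\le N$ we have $\phi(W_j)=W_j+O(\ell)$. Since $r_j=1$ on $J$, we conclude that
$$
f(\theta)=-\sum_ir_i+\sum_{j\le N,\ j\notin J}(1-r_j)W_j+\tilde O(c/a). \tag{A.17}
$$

We next construct a point at which the middle sum is small. Let $v^\dagger$ attain the minimum in (3.4). For $(\theta,t)$ in a small ball around $(\theta^*,(t_j^*)_{j\in J})$, define $\lambda(\theta,t)$ as follows. Add to $\ell v^\dagger/a$ the vector in the span of $\{g_j:j\in J\}$ that makes $\lambda'g_j=\log(ct_j)$ for $j\in J$.

Then $a\lambda(\theta,t)/\ell\to v^\dagger$ uniformly. Since $\rho<1$, the argument for (A.8) shows that, uniformly on the ball,
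$$
\frac1n\sum_ie^{\lambda(\theta,t)'g_i}g_i\ \to\ \mu(\theta)+\sum_{j\in J}t_j\xi_j .
$$
The limit is an invertible affine map that vanishes at the center. By Brouwer's theorem, the left side has a zero converging to the center. At that zero $\lambda(\theta,t)=\hat\lambda(\theta)$, so the middle sum in (A.17) is $\tilde O(c^\rho)$.

Comparing $\hat\theta_n$ with this point in (A.17) gives, for every large fixed $N$,
$$
\max_{j\le N,\ j\notin J}\hat e_j=\tilde O(c^\rho+c/a),\qquad\text{and hence}\qquad\|\hat S_0\|=\tilde O(a^2c^\rho+n). \tag{A.18}
$$

We claim that $\hat S\ge(a^2c^\rho+n)\,n^{-o(1)}I$. If $\rho\le(\alpha-2)/(\alpha-1)$, then $a^2c^\rho=\tilde O(n)$, and (A.9) suffices.

Otherwise, let $v$ be a limit point of $a\hat\lambda(\hat\theta_n)/\ell$. By Step 1 and (A.18), $v$ attains the minimum in (3.4). The set $J'=\{j\notin J:v'\xi_j=\rho\}$ is finite. The points indexed by $J\cup J'$ are linearly dependent, since otherwise a perturbation of $v$ would lower the maximum in (3.4).

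Almost surely, any $d$ of the $\xi_j$ are linearly independent. So these points span $\mathbb R^d$. Along the subsequence each has $\hat e_j\ge c^{\rho-o(1)}$, and the claim follows.

By (A.10) and (A.15), every eigenvalue of $H_n$ equals
$$
\frac{n^{2+o(1)}}{n+a^2c^\rho}=n^{o(1)}\min(n,c^{2-\rho})=n^{2\kappa+o(1)}.
$$
This proves (b).

**Step 6: the limit laws.** Condition on the unordered set of projected points in Lemma A.3. This determines the active points and their weights. The components of those points in the range of $G$ still have densities. Since $G\theta^*=\mathbf Ey+\sum_jt_j^*\xi_j$, the law of $\theta^*$ is absolutely continuous. The proofs of Theorems 3.2(b) and 3.3(b) show that it charges every open set.

Fix $\rho_0\in(0,1)$. Choose a basis $\zeta_1,\dots,\zeta_{d-p}$ of the orthogonal complement of the range of $G$, whose sum is the projection of $-\mathbf Ey$. Adjoin the $2p$ points $\rho_0\zeta_1\pm G_l$, where the $G_l$ are the columns of $G$.

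For this configuration the active points are the $\zeta_j$. The maximum in (3.4) equals $\rho_0+\max_l|v'G_l|$, which is coercive on the feasible affine space and has minimum $\rho_0$. The active set is unchanged, and the minimum changes little, if these points are moved slightly and points of small norm are added.

The Poisson process has a positive intensity density, so it produces such a configuration with positive probability. Hence $\rho$ has support $[0,1]$. The assertions about $\kappa$ follow from (3.4), since $\kappa=1/2$ whenever $\rho\le(\alpha-2)/(\alpha-1)$. ∎

### A.6 Proof of Proposition 4.1

The function $\Phi$ is strictly convex and satisfies $u_+^2-|u|\le\Phi(u)\le u^2+|u|$. By compactness, $\mathbf E(v'g)_+^2\ge|v|^2/C$ uniformly in $\theta$. So $\lambda(\theta)$ is unique, bounded and continuous. The uniform law of large numbers on compact sets, together with convexity, gives $\tilde\lambda\to\lambda$ uniformly, almost surely.

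Since $|\log\varphi(u)|\le|u|$ and $\varphi(u)\le1+2|u|$, a second application of that law gives
$$
\tilde f_n/n\to\log\mathbf E\varphi(\lambda'g)-\mathbf E\log\varphi(\lambda'g)=\mathrm{KL}(P\|P_\theta)
$$
uniformly, with a continuous limit.

The law $P_\theta$ satisfies the restrictions, so $P_\theta=P$ implies $\mu(\theta)=0$. Conversely, $\mu(\theta)=0$ implies $\lambda(\theta)=0$. The bounds on the ML used in Theorem 3.2(a) give the last assertion. ∎
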